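\documentclass{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\Le}{\leqslant}
\newcommand{\Ge}{\geqslant}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Sampling Error of Staged Boltzmann Generators via a Bounded Martingale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A staged Boltzmann generator carries $N$ particles through $K$ rounds of transport, reweighting, resampling and rejuvenation. Feng, Lai, Qi and Ye bound its mean square error by a recurrence for the worst-case error at each stage. We prove their theorem without a stability estimate for reweighting, a worst case over observables, or an error recurrence. The output lies between two unbiased estimates, and each of these is the last term of a martingale whose increments all obey the same one-line variance bound. The resulting error bound is $(K+1)P\osc(\varphi)^2/N$, where $P$ is the product of the weight suprema. The original constant is at least $9^KP^2/4$, and the new constant $(K+1)P$ is optimal in $K$ and $P$ within a factor of $8$. We also shorten and sharpen the other theorem of that paper, on the accuracy of the KLXX loss under a biased surrogate.
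\end{abstract}

\section{Introduction}
\label{sec: intro}

A Boltzmann generator samples a distribution $\pi\propto\exp(-U)$ by pushing reference samples through a learned bijection and correcting them with importance weights \citep{noe2019}. When one bijection is not enough, the passage is divided into stages, and the particles are resampled after each. Resampling makes the particles dependent, and each stage divides by a random sum of weights. Any error analysis has to deal with these $K$ random denominators.

\citet{feng2026} build such a generator on a loss they call KLXX, and prove two theorems. Their Theorem~1 concerns training: it bounds the Kullback--Leibler (KL) error of a stationary density when the target samples are biased. Their Theorem~2 concerns inference: it bounds the mean square error of the returned samples by $C/N$, with $C$ explicit, assuming only that the stage weights are positive and essentially bounded. The second theorem is the guarantee for the complete sampler and has the longer proof, so it is our main subject.

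Both that proof and the shortest earlier argument we know \citep[Section~1.1]{rebeschini2015} treat the denominators one at a time. They estimate how much a reweighting can enlarge an existing error. Since this estimate changes the observable, they work with a supremum over observables, and they finish by solving a recurrence. This note shows that all three steps can be dropped. It contains the following.

\begin{enumerate}
\setlength{\itemsep}{0pt}
\item We prove the sampling bound from two elementary facts: $V^2\Le PV$ when $0\Le V\Le P$, and a number $a\in[0,1]$ lies between $Ra$ and $1-R(1-a)$ for every $R$. The hypotheses are unchanged, every $N\Ge1$ is covered, and the constant is smaller (Theorem~\ref{thm: propagation}).

\item We show that the short argument loses little: no constant depending only on $K$ and $P$ improves on it by more than a factor of $8$ (Proposition~\ref{prop: sharp}).

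\item We derive the accuracy bound from one integration and Jensen's inequality. The correction $-D$ in the original statement becomes $\log(1-D)$ (Theorem~\ref{thm: accuracy}).
\end{enumerate}

Section~\ref{sec: construction} describes the scheme and compares the available arguments. Section~\ref{sec: analysis} states the results, and Section~\ref{sec: conclusions} concludes. Appendices~\ref{app: accuracy} and~\ref{app: propagation} prove the two theorems, independently of each other and of the cited literature. Appendix~\ref{app: sharp} proves the lower bound, which neither theorem uses.

\section{Construction of the particle estimate}
\label{sec: construction}

\subsection{The inference scheme}
\label{subsec: scheme}

We keep the notation of \citet{feng2026}. A distribution on $\mathbb R^d$ and its density share a symbol, $\mu\langle h\rangle=\int h\D\mu$, and all functions are measurable. Fix distributions $\pi_0,\dots,\pi_K$ with $K\Ge1$. Stage $k$ has a diffeomorphism $G_k$ and a Markov kernel $Q_k$, which acts on functions by $Q_kh(x)=\int h(y)\,Q_k(x,\mathrm dy)$. Its proposal and weight are
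\[
\nu_k=(G_k^{-1})_\#\pi_{k-1},\qquad w_k=\pi_k/\nu_k .
\]
The scheme, their Algorithm~5, starts from i.i.d.\ particles $X_0^1,\dots,X_0^N\sim\pi_0$ and repeats three steps for $k=1,\dots,K$:
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(i)] \emph{Transport.} Set $Y_k^i=G_k^{-1}(X_{k-1}^i)$ and $W_k^i=w_k(Y_k^i)$.
\item[(ii)] \emph{Resample.} Make $N$ independent selections from the $Y_k^i$, with probabilities proportional to the $W_k^i$.
\item[(iii)] \emph{Rejuvenate.} Move the selected points independently by $Q_k$, and call the results $X_k^1,\dots,X_k^N$.
\end{enumerate}
Write $\pi_k^N=N^{-1}\sum_i\delta_{X_k^i}$. The estimate of $\pi_K\langle\varphi\rangle$ is $\pi_K^N\langle\varphi\rangle$.

\subsection{Comparison to earlier proofs}
\label{subsec: related}

The scheme is a Feynman--Kac particle system \citep{delmoral2004}. Two classical approaches to such systems are relevant here.

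The first follows the normalized measures $\pi_k^N$ \citep{crisan2002}. \citet[Section~1.1]{rebeschini2015} give a compact version for weights bounded above and below; see also \citet[Section~9.2.3]{sanz2024}. They introduce a distance between random measures, bound the effects of sampling, of a Markov kernel and of reweighting in that distance, and iterate the triangle inequality. Appendix~C of \citet{feng2026} takes this route, with its Lemma~3 as the reweighting estimate.

The second multiplies $\pi_k^N$ by the product of the mean weights, which produces a martingale \citep{delmoral2000}. We use that martingale, and the closest work to ours is \citet{schweizer2012a,schweizer2012b}. There an exact variance formula is compared with the asymptotic variance. The remainder is bounded by the worst-case error over all earlier stages and observables, and is absorbed once $N$ passes a threshold. A lemma on ratios then returns to $\pi_K^N$ \citep[Lemma~2.2]{schweizer2012a}. This gives finer information for large $N$, including a leading term linear in the density ratios \citep[Proposition~3.2]{schweizer2012b}.

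Our shortcut is to leave the observable uncentered. The summands of the martingale are then nonnegative, and they have the same upper bound $P$ at every stage. Their second moments are therefore controlled by their first moments, which are known exactly, and no remainder arises. The normalization is then removed by a comparison of signs. Table~\ref{tab: proofs} sets the three arguments side by side.

\begin{table}[htb]
\centering
{\small
\begin{tabular}{@{}llll@{}}
\toprule
 & normalized recurrence & variance expansion & this note\\
\midrule
observables followed & a whole unit ball & a whole unit ball & $\varphi$ and $1-\varphi$\\
bound at stage $k$ uses & the error at stage $k-1$ & earlier worst-case errors & no earlier error\\
normalization & stability bound, $K$ times & ratio lemma, once & sign comparison, once\\
last step & solve a recurrence & absorb a remainder & add equal terms\\
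\bottomrule
\end{tabular}}
\caption{Ingredients of three proofs of an $O(1/N)$ mean square error.}
\label{tab: proofs}
\end{table}

The individual steps have precedents. The variance estimate is the one familiar from the Wright--Fisher model. \citet{andrieu2018} use the product of the weight suprema to control the normalizing constant estimate of a conditional particle system. The two unbiased estimates are the particle analogues of the reward-based and loss-based importance estimators for bandits \citep[Chapter~11]{lattimore2020}. For a single reweighting without resampling, a bound linear in the second moment of the weight is given by \citet[Theorem~2.1]{agapiou2017}.

\section{Analysis of the training and sampling errors}
\label{sec: analysis}

\subsection{Accuracy at a stationary density}

Let $\pi$ and its surrogate $\tilde\pi$ be positive probability densities, and let $\lambda,\vartheta\Ge0$. Given a positive function $\nu_\star$, put $w_\star=\pi/\nu_\star$. For an integrable $\omega\Ge0$, define
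\[
S^\omega(x)=\int\sgn\bigl(w_\star(x)-w_\star(y)\bigr)\,\omega(y)\D y,
\qquad
\Delta_\omega=\iint|w_\star(x)-w_\star(y)|\,\omega(x)\omega(y)\D x\D y .
\]
The stationarity equation of the biased KLXX loss is
\begin{equation}
\nu_\star=\tilde\pi+2\lambda\,\tilde\pi S^{\tilde\pi}+2\vartheta\,\xi S^{\xi}.
\label{eq: stationary}
\end{equation}
In \citet{feng2026}, $\xi=\alpha\hat\pi+\beta\nu_\star$ mixes $\nu_\star$ with a fixed distribution $\hat\pi$. Here $\xi$ is any nonnegative integrable function, and it may depend on $\nu_\star$.

\begin{theorem}
\label{thm: accuracy}
Let $\nu_\star>0$ satisfy \eqref{eq: stationary}, with $\int\tilde\pi w_\star$ and $\int\xi w_\star$ finite. Set $D=\lambda\Delta_{\tilde\pi}+\vartheta\Delta_\xi$. Then $\nu_\star$ is a probability density, $0\Le D<1$, and
\begin{equation}
\KL(\pi\|\nu_\star)\Le\KL(\pi\|\tilde\pi)+\log(1-D)\Le\KL(\pi\|\tilde\pi)-D .
\label{eq: accuracy}
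\end{equation}
\end{theorem}

The inequality between the outer terms is Theorem~1 of \citet{feng2026}. The proof is in Appendix~\ref{app: accuracy}.

\begin{remark}
The identity $\int\tilde\pi w_\star=1-D$, and the symmetrization behind it, are due to \citet{feng2026}. They record it after their proof, to show that their correction is less than one. We start from it instead, and Jensen's inequality then replaces the rest of their argument.
\end{remark}

\subsection{Sampling error across the stages}

Let $M_k$ be the $\nu_k$-essential supremum of $w_k$, and let
\[
P=M_1M_2\cdots M_K .
\]
Each $M_k$ is at least $\nu_k\langle w_k\rangle=1$. Let $\osc(\varphi)$ be the difference between the essential supremum and the essential infimum of $\varphi$ under $\pi_K$.

\begin{theorem}
\label{thm: propagation}
Assume $w_k>0$, $M_k<\infty$ and $\pi_kQ_k=\pi_k$ for $k=1,\dots,K$. For all bounded $\varphi$ and all $N\Ge1$,
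\begin{equation}
\E\Bigl[\bigl(\pi_K^N\langle\varphi\rangle-\pi_K\langle\varphi\rangle\bigr)^2\Bigr]
\Le\frac{\osc(\varphi)^2}{N}\,(K+1)P
\Le\frac{\osc(\varphi)^2}{4N}\Biggl(\sum_{k=0}^K\ \prod_{j=k+1}^K3M_j\Biggr)^{\!2}.
\label{eq: propagation}
\end{equation}
\end{theorem}

The inequality between the outer terms is Theorem~2 of \citet{feng2026}. The proof is in Appendix~\ref{app: propagation}. Their schedules have $K\Ge1$; at $K=0$ their bound would be the usual variance bound $\osc(\varphi)^2/(4N)$ for an i.i.d.\ average.

The new constant is smaller than the old one by a factor of at least $9^KP/(4K+4)$. The next statement shows that little more can be gained from $K$ and $P$ alone.

\begin{proposition}
\label{prop: sharp}
Let $K\Ge1$, $P>1$ and $0<\delta<1$. There are a scheme satisfying the assumptions of Theorem~\ref{thm: propagation} with these values of $K$ and $P$, and an observable with $\osc(\varphi)=1$, such that
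\[
\liminf_{N\to\infty}N\,\E\Bigl[\bigl(\pi_K^N\langle\varphi\rangle-\pi_K\langle\varphi\rangle\bigr)^2\Bigr]
\Ge(1-\delta)\frac{KP}{4}\Ge(1-\delta)\frac{(K+1)P}{8}.
\]
\end{proposition}

\begin{remark}
As in the original theorem, the maps and the schedule are fixed before the particles are drawn. No mixing of the kernels is assumed, and the example behind Proposition~\ref{prop: sharp} uses kernels that do not move. A particular scheme can have a much smaller error.
\end{remark}

\section{Conclusions}
\label{sec: conclusions}

The sampling bound for a staged Boltzmann generator does not require following an error from one stage to the next. At stage $k$ the weights already applied contribute at most $M_1\cdots M_k$, and those still to come at most $M_{k+1}\cdots M_K$. Each of the $K+1$ rounds of sampling therefore costs at most $P/N$, and the costs add. The accuracy bound is Jensen's inequality applied to one moment of the stationarity equation. Both theorems keep their original hypotheses. Unbounded weights, and schedules chosen from the particles being propagated, are not covered.

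\appendix

\section{Proof of the accuracy bound}
\label{app: accuracy}

\begin{proof}[Proof of Theorem~\ref{thm: accuracy}]
Let $\omega\in\{\tilde\pi,\xi\}$ and $f\in\{1,w_\star\}$. Since $f\omega$ is integrable, we may exchange $x$ and $y$ to get
\[
2\int f\,S^\omega\omega=\iint\bigl(f(x)-f(y)\bigr)\sgn\bigl(w_\star(x)-w_\star(y)\bigr)\,\omega(x)\omega(y)\D x\D y .
\]
This is $0$ for $f=1$ and $\Delta_\omega$ for $f=w_\star$. Integrating \eqref{eq: stationary} against these two functions therefore gives $\int\nu_\star=1$ and $1=\int\tilde\pi w_\star+D$. Thus $1-D=\E_\pi[\tilde\pi/\nu_\star]>0$. We may assume $\KL(\pi\|\tilde\pi)<\infty$, and then Jensen's inequality gives
\[
\KL(\pi\|\nu_\star)-\KL(\pi\|\tilde\pi)=\E_\pi\Bigl[\log\frac{\tilde\pi}{\nu_\star}\Bigr]\Le\log(1-D)\Le-D .\qedhere
\]
\end{proof}

\section{Proof of the sampling error bound}
\label{app: propagation}

\subsection{Notation for one stage}

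For $h\Ge0$, set $L_kh=(w_k\,Q_kh)\circ G_k^{-1}$. The definitions of $\nu_k$ and $w_k$ and the invariance of $\pi_k$ give
\begin{equation}
\pi_{k-1}\langle L_kh\rangle=\nu_k\langle w_k\,Q_kh\rangle=\pi_k\langle h\rangle .
\label{eq: exact}
\end{equation}
Let $\mathcal F_k$ be generated by the particles of stages $0,\dots,k$, with $\mathcal F_{-1}$ trivial. The mean weight $\overline W_k=N^{-1}\sum_iW_k^i$ is $\mathcal F_{k-1}$-measurable. Steps (i)--(iii) say that, given $\mathcal F_{k-1}$, the $X_k^i$ are i.i.d.\ with
\begin{equation}
\E\bigl[h(X_k^i)\bigm|\mathcal F_{k-1}\bigr]=\pi_{k-1}^N\langle L_kh\rangle\big/\,\overline W_k .
\label{eq: empirical}
\end{equation}

Essential bounds may be used as ordinary bounds. Indeed, by \eqref{eq: exact}, if $h=0$ $\pi_k$-a.e., then $L_kh=0$ $\pi_{k-1}$-a.e. Applied to $(h-c)^+$, this shows that $h\Le c$ a.e.\ implies $L_kh\Le cL_k1\Le cM_k$ a.e. Together with \eqref{eq: empirical}, it also shows inductively that the $X_k^i$ almost surely miss any given $\pi_k$-null set. In particular $0<\overline W_k\Le M_k$ almost surely.

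\subsection{Proof of Theorem~\ref{thm: propagation}}

\begin{proof}
If $\osc(\varphi)=0$, the error vanishes almost surely. Otherwise, shift and scale $\varphi$ so that $\osc(\varphi)=1$ and $0\Le\varphi\Le1$, changing it on a null set if necessary. Put $p=\pi_K\langle\varphi\rangle$ and $a=\pi_K^N\langle\varphi\rangle$.

\emph{Two unbiased estimates.} Define $h_K=\varphi$ and $h_{k-1}=L_kh_k$. Let $R_k=\overline W_1\cdots\overline W_k$, with $R_0=1$, and set
\[
T_{-1}=p,\qquad T_k=R_k\,\pi_k^N\langle h_k\rangle\quad(0\Le k\Le K).
\]
Given $\mathcal F_{k-1}$, the variable $T_k$ is the average of the $N$ i.i.d.\ variables $V_k^i=R_kh_k(X_k^i)$. Their conditional mean is $T_{k-1}$, by \eqref{eq: empirical} when $k\Ge1$ and by \eqref{eq: exact} when $k=0$. So $(T_k)$ is a martingale with mean $p$. Moreover
\[
0\Le V_k^i\Le(M_1\cdots M_k)(M_{k+1}\cdots M_K)=P,
\]
and hence $\E[(V_k^i)^2]\Le P\,\E[V_k^i]=Pp$. Write $R=R_K$, so that $T_K=Ra$. Martingale increments are orthogonal, so
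\begin{equation}
\E\bigl[(Ra-p)^2\bigr]=\sum_{k=0}^K\frac{\E\bigl[\operatorname{Var}(V_k^1\mid\mathcal F_{k-1})\bigr]}{N}\Le\frac{(K+1)P}{N}\,p .
\label{eq: variance}
\end{equation}
Since $R$ does not depend on $\varphi$, replacing $\varphi$ by $1-\varphi$ gives \eqref{eq: variance} with $1-a$ and $1-p$ in place of $a$ and $p$.

\emph{The output lies between them.} The numbers $Ra$ and $1-R(1-a)$ differ from $a$ by $(R-1)a$ and $-(R-1)(1-a)$, which have opposite signs or vanish. One of the two is therefore at least as far from $p$ as $a$ is, and
\begin{equation}
(a-p)^2\Le(Ra-p)^2+\bigl(R(1-a)-(1-p)\bigr)^2 .
\label{eq: bracket}
\end{equation}
Taking expectations and using \eqref{eq: variance} twice gives $\E[(a-p)^2]\Le(K+1)P/N$. This is the first inequality of \eqref{eq: propagation}. For the second, the $k=0$ term of the sum is $3^KP$, and $4(K+1)P\Le9^KP^2$ because $K\Ge1$ and $P\Ge1$.
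\end{proof}

\section{Proof of the lower bound}
\label{app: sharp}

\begin{proof}[Proof of Proposition~\ref{prop: sharp}]
On $\mathbb R$, take $\pi_0=\dots=\pi_{K-1}=\mathcal N(0,1)$, identity maps $G_k$, and $Q_k(x,\cdot)=\delta_x$. Let $\pi_K=w\pi_0$, where $w$ equals $P$ on an interval $[-r,r]$ and $\delta$ elsewhere, with $r$ chosen so that $\pi_0\langle w\rangle=1$. The weight suprema are $1,\dots,1,P$. Take $\varphi=\frac12\sgn$, so that $\osc(\varphi)=1$ and $\pi_K\langle\varphi\rangle=0$. From $(w-P)(w-\delta)=0$ we obtain
\[
\sigma^2:=\pi_0\langle w^2\varphi^2\rangle=\frac{P+\delta-P\delta}{4}\Ge(1-\delta)\frac P4 .
\]

For $0\Le k<K$, let $A_k=\pi_k^N\langle w\varphi\rangle$, and put $A_{-1}=0$ and $A=A_{K-1}$. Resampling is uniform before stage $K$, so every particle of these stages has law $\pi_0$. Given $\mathcal F_{k-1}$, the variable $A_k$ is an average of $N$ bounded i.i.d.\ variables with mean $A_{k-1}$. Therefore
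\[
\E[A_k^2]=\Bigl(1-\frac1N\Bigr)\E[A_{k-1}^2]+\frac{\sigma^2}{N},
\qquad
\E\bigl[(A_k-A_{k-1})^4\bigr]=O(N^{-2}),
\]
which give $N\,\E[A^2]\to K\sigma^2$ and $\E[A^4]=O(N^{-2})$. In the same way $\overline W_K-1=\pi_{K-1}^N\langle w\rangle-1$ is a sum of $K$ martingale increments of variance $O(N^{-1})$.

By \eqref{eq: empirical}, the conditional mean of $\pi_K^N\langle\varphi\rangle$ given $\mathcal F_{K-1}$ is $A/\overline W_K$. Jensen's inequality, the tangent bound $x^{-2}\Ge1-2(x-1)$ for $x>0$, and Cauchy--Schwarz now yield
\[
\E\bigl[\pi_K^N\langle\varphi\rangle^2\bigr]
\Ge\E\bigl[A^2/\overline W_K^{\,2}\bigr]
\Ge\E[A^2]-2\,\E[A^4]^{1/2}\,\E\bigl[(\overline W_K-1)^2\bigr]^{1/2}
=\E[A^2]-O(N^{-3/2}).
\]
Multiply by $N$ and let $N\to\infty$.
\end{proof}

\end{document}
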